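\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\EG}{\mathcal E_G}
\newcommand{\ET}{\mathcal E_T}
\newcommand{\EQ}{\mathcal E_Q}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Higher-order Generalization of Deep Holomorphic Networks\\ with $\ell^q$-Bounded Weights, and the Saturation of Weight Decay}
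\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove norm-based generalization bounds of arbitrarily high order for deep neural networks (DNNs) of fixed depth with holomorphic activations such as $\tanh$. Suppose that the incoming weights of each neuron are bounded in $\ell^q$, $0<q<1$, and that the target is such a network or a holomorphic map with $q$-summable anisotropy. On $N$ independent uniform points with exact data, with high probability, the generalization error is at most twice the training error plus $CN^{-(1/q-1/2)}$, up to logarithms of $N$ and of the input dimension $d$. The bound does not depend on the widths, and its order is sharp.

We then show that $\ell^q$ weight decay, $0<q\le2$, cannot exceed this order. This is a worst-case statement on holomorphic maps, for near-global minimizers over $\tanh$ networks and $d\gtrsim N\log N$. It holds for random points and for interlaced polynomial lattices with enough random generators. In this regime $\ell^1$ decay has at most the Monte Carlo order, and $\ell^2$ decay does not converge.

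For one wide hidden layer, random points, $q\le1$, anisotropy $j^{-a}$ with $a>1$, and $N\log N\lesssim d\le N^{O(1)}$, we find the exact order of optimally tuned weight decay. It is $(a-\frac12)(\frac1q-\frac12)/(a-\frac12+\frac2q)$, for the upper quartile of the error and, if $q=1$, also in $L^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Uncertainty quantification, inversion and design for PDEs call for many evaluations of a \emph{data-to-observable} (DtO) map
\[
g\colon Y=[-1,1]^d\to\RR .
\]
The dimension $d$ is large, and each evaluation costs one PDE solve. One therefore replaces $g$ by a DNN surrogate $\phi_\theta$, fitted to the values of $g$ at $N$ training points. The usual objective is
\begin{equation}\label{eq:wd}
\ET(\theta)^2+\lambda\sum_{\ell,i,j}\bigl|W^{(\ell)}_{ij}\bigr|^q ,
\end{equation}
where $\ET$ is the root mean square training error and the second term is called \emph{weight decay}. The cost of the surrogate is governed by the order in $N$ at which the $L^2$ error $\EG$, the \emph{generalization error}, decays.

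Following work on low-discrepancy training sets \cite{MR}, Longo, Mishra, Rusch and Schwab \cite{LMRS} proposed to minimize \eqref{eq:wd}, with $q=1$ or $q=2$, on higher-order Quasi-Monte Carlo (QMC) points. For holomorphic $g$ they proved that the gap $|\EG-\ET|$ decays at a higher order, independently of $d$. Their proof needs first-layer weights that decay like the anisotropy of $g$, and inner weights with small row sums. Their algorithm does not enforce these conditions. They found that most trained networks satisfied them, suggested that weight decay may be responsible, and left its role as an open question. Keller, Kuo, Nuyens and Sloan \cite{KKNS} later designed a penalty that builds in a known anisotropy. Dick, Feischl and Zehetgruber \cite{DFZ} noted that standard initialization does not supply the required decay.

This leads to the question studied here. \emph{Which order of generalization follows from the size of the weights alone, measured in a norm that treats all inputs alike?}

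Width-independent bounds in terms of weight norms are classical \cite{Bartlett,NTS,GRS}. Those known to us give at best the order $N^{-1/2}$ for $\EG$, even at zero training error \cite{SST}. For ReLU networks, localized bumps are a known obstruction to higher orders \cite{GV}; see \cite{GT} for $\tanh$ networks in finite precision. Higher orders are known for sparse expansions in a fixed basis, through compressed sensing \cite{RW,JUV}. Adcock, Dexter and Moraga \cite{ADM} obtained near-optimal rates for holomorphic maps with networks whose hidden weights are handcrafted, and for some of the minimizers over fully connected networks.

Put $r_q=1/q-1/2$. The contributions of this article are as follows.
\begin{itemize}
\item \emph{A norm-based bound of arbitrarily high order} (Theorem \ref{thm:main}). Let $q<1$, fix the depth and a holomorphic activation, and bound the $\ell^q$ norm of the incoming weights of each neuron by any constant. Let $g$ be such a network, or a holomorphic map with $q$-summable anisotropy. For independent uniform points, with high probability, all these networks satisfy
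\[
\EG\le2\,\ET+C\Bigl(\frac{\log^4N\,\log(2d)}{N}\Bigr)^{r_q}.
\]
The widths and biases are arbitrary, and no ordering of the inputs is used. The order is optimal, and the bound fails for ReLU. The reason for the bound is that the Walsh coefficients of these networks are $q$-summable, uniformly in the widths and in $d$.

\item \emph{Saturation of weight decay} (Theorem \ref{thm:sat}). Let $0<q\le2$ and $d\ge144N\log N$. Take random points, or an interlaced polynomial lattice in which at least $144N\log N$ coordinates have random generators. With high probability, there is a holomorphic target of one variable on which every near-minimizer of \eqref{eq:wd} over $\tanh$ networks of a given depth has error at least $c(N\log N)^{-r_q}$. This holds for all widths and all $\lambda>0$. On these point sets, neither penalty of \cite{LMRS} gives a higher order uniformly in the dimension.

\item \emph{The exact order for shallow networks} (Theorem \ref{thm:exact}). Consider wide $\tanh$ networks with one hidden layer, random points, $q\le1$, and $d$ as above but polynomial in $N$. On holomorphic maps with anisotropy $j^{-a}$, $a>1$, the worst-case order of \eqref{eq:wd} with the best $\lambda$ is
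\[
\frac{(a-1/2)\,r_q}{a-1/2+2/q}.
\]
This holds for the upper quartile of the error, and for $\EG$ when $q=1$. For the decay $a=2.5$ used in \cite{LMRS} and $q=1$, the order is $1/4$, whereas the best possible order is $2$. Bounding each neuron separately recovers the best order up to an arbitrarily small loss (Corollary \ref{cor:train}).
\end{itemize}

Section \ref{sec:setting} fixes the setting. Section \ref{sec:analysis} proves the generalization bound, and Section \ref{sec:order} treats weight decay. Section \ref{sec:disc} discusses the scope of the results.

\section{Deep learning with $\ell^q$ regularization}\label{sec:setting}

We write $|v|_q$ for the $\ell^q$ (quasi-)norm of a vector, $\mu$ for the uniform probability measure on $Y$, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. Constants $c,C>0$ may change from line to line. They never depend on $d$, $N$ or the widths.

\subsection{Holomorphic maps}

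Let $\beta\in\ell^1(\NN)$ be positive and non-increasing, and let $\eps>0$. The union of the admissible polytubes of \cite{CCS,LMRS} is
\[
\cO=\Bigl\{z\in\CC^d:\ \sum_{j=1}^d\beta_j\dist(z_j,[-1,1])<\eps\Bigr\}.
\]

\begin{definition}
The class $\cH_d=\cH_d(\beta,\eps)$ consists of all $g\colon Y\to\RR$ which, after some permutation of the variables, extend holomorphically to $\cO$ with $|g|\le1$.
\end{definition}

Up to scaling, this class contains the DtO maps of many parametric PDEs \cite{CCS}.

\subsection{Training points}

A training set $\cS$ is a family of $N\ge2$ points of $Y$. Its empirical measure is $\mu_\cS$, and $\|\cdot\|_\cS$ is the norm of $L^2(\mu_\cS)$. We call $\cS$ \emph{random} if its points are independent with law $\mu$.

We also use the \emph{interlaced polynomial lattices} (IPL) of order $\alpha\ge2$ from \cite{LMRS}, mapped to $Y$. Let $\mathfrak p\in\FF_2[x]$ be irreducible of degree $m\ge2$, and put $\FF=\FF_2[x]/(\mathfrak p)$ and $N=2^m$. Let $\psi(f)\in\{0,1\}$ be the coefficient of $x^{-1}$ in $f/\mathfrak p$. This is a nonzero $\FF_2$-linear functional on $\FF$. Given generators $z_{j,\tau}\in\FF$, the points are
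\begin{equation}\label{eq:ipl}
y^{(n)}_j=-1+2\sum_{i=0}^{m-1}\sum_{\tau=1}^{\alpha}2^{-\alpha i-\tau}\,\psi(x^inz_{j,\tau}),\qquad n\in\FF .
\end{equation}

\subsection{Deep neural networks}

A network of depth $L\ge2$ and widths $d_0=d,d_1,\dots,d_{L-1},d_L=1$ is given by
\[
x^{(0)}=y,\qquad x^{(\ell)}=\sigma\bigl(W^{(\ell)}x^{(\ell-1)}+b^{(\ell)}\bigr)\quad(\ell<L),\qquad \phi_\theta(y)=W^{(L)}x^{(L-1)}+b^{(L)} .
\]
Here $\theta$ collects the real weights and biases, and $\sigma$ acts componentwise. We call $\sigma\colon\RR\to\RR$ a \emph{holomorphic activation} if it extends holomorphically to a strip $|\Im z|<R$ and $\sigma'$ is bounded there. Examples are $\tanh$, the logistic function and softplus. We measure the weights by
\[
K_q(\theta)=\max_{\ell<L}\max_i\bigl|W^{(\ell)}_{i,\cdot}\bigr|_q,\qquad
M_q(\theta)=\bigl|W^{(L)}\bigr|_q,\qquad
\cR_q(\theta)=\sum_{\ell,i,j}\bigl|W^{(\ell)}_{ij}\bigr|^q .
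\]
Both $K_q$ and $M_q$ are at most $\cR_q^{1/q}$. As in \cite{LMRS}, the biases are not penalized.

\subsection{Loss functions}

The training error, the generalization error and the upper quartile of the error are
\[
\ET(\theta)=\|g-\phi_\theta\|_\cS,\qquad \EG(\theta)=\|g-\phi_\theta\|_2,\qquad
\EQ(\theta)=\inf\bigl\{t:\mu(|g-\phi_\theta|>t)\le\tfrac14\bigr\}.
\]
Chebyshev's inequality gives $\EQ\le2\EG$. For a given architecture and $\lambda>0$ we consider two training problems.
\begin{itemize}
\item[\textbf{(WD)}] \emph{Weight decay.} Minimize $\ET^2+\lambda\cR_q$ over all $\theta$.
\item[\textbf{(PN)}] \emph{Per-neuron bounds.} Minimize $\ET^2+\lambda M_q^q$ over all $\theta$ with $K_q(\theta)\le K$.
\end{itemize}
A \emph{near-minimizer} $\theta^*$ is any feasible parameter whose objective is at most twice the infimum.

\section{Analysis of networks with $\ell^q$-bounded weights}\label{sec:analysis}

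We show that targets and networks lie in one algebra of functions with $q$-summable Walsh coefficients. A sampling inequality for this algebra then gives the generalization bound.

\subsection{Structure of holomorphic maps}

For $J\in\NN$ and $0<\varrho\le1$ let $U^J_\varrho=\{z\in\CC^J:\max_j\dist(z_j,[-1,1])<\varrho\}$. Put $e_k(x)=e^{\ii\pi k\cdot x/2}$ for $k\in\ZZ^J$. The first lemma uses standard cutoff functions, see \cite[Section 1.3]{Hor}.

\begin{lemma}\label{lem:fourier}
Let $G$ be holomorphic on $U^J_\varrho$ with $|G|\le1$, and let $0<\kappa<1$. The following hold on $[-1,1]^J$, with constants depending only on $J,\varrho,\kappa$.
\begin{itemize}
\item[(a)] $G=\sum_kc_ke_k$ with $|c_k|\le C\exp(-c|k|_\infty^\kappa)$.
\item[(b)] For each $m\in\NN$, some sum $\sum_{|k|_\infty\le Cm}c_ke_k$ with $|c_k|\le1$ is uniformly within $e^{-m}$ of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
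Take a finite or infinite sequence $t_1\ge t_2\ge\dots>0$ with sum at most $\varrho/4$. Convolve the indicator of $[-1-\varrho/4,1+\varrho/4]$ with the uniform densities on all the intervals $[-t_l,t_l]$. The result $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-1-\varrho/2,1+\varrho/2]$. For $l\le n$ it satisfies $|\chi^{(l)}|\le(t_1\cdots t_l)^{-1}\le t_n^{-l}$.

Let $F(x)=G(x)\prod_j\chi(x_j)$. On the support of $F$, Cauchy's estimate gives $|\partial_j^lG|\le(2n/\varrho)^l\le t_n^{-l}$ for $l\le n$. Hence $|\partial_j^nF|\le(2/t_n)^n$, and the Fourier coefficients of $F$ on $[-2,2]^J$ obey
\[
|c_k|\le\min\bigl\{1,\ (2/(t_n|k|_\infty))^n\bigr\}.
\]
For (a), take $t_l=c_1l^{-1/\kappa}$ with $c_1$ small, and $n=\lfloor(c_1|k|_\infty/(2e))^\kappa\rfloor$. Then $|c_k|\le e^{-n}$.

For (b), take $n>J$ and $t_1=\dots=t_n=\varrho/(4n)$. The terms with $|k|_\infty>T=8e^2n/\varrho$ contribute at most $CT^Je^{-2n}$. This is below $e^{-m}$ for $n=m+m_0$, with $m_0$ depending only on $J$ and $\varrho$.
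\end{proof}

Next we write a holomorphic map as a sum of functions of boundedly many linear forms. The splitting into leading and trailing variables follows \cite{CCS}.

\begin{lemma}\label{lem:decomp}
Let $\beta\in\ell^p$ with $0<p\le1$. There are $J$ and $\varrho$, depending only on $\beta,\eps,p$, such that every $g\in\cH_d$ has an expansion
\[
g(y)=\sum_{k\ge0}\sum_{\iota\in I_k}G_\iota(V_\iota y),\qquad \sum_{\iota\in I_k}\|G_\iota\|_\infty^p\le2^{-k}.
\]
Here $I_k$ is finite, $G_\iota$ is holomorphic on $U^J_\varrho$, and $\|G_\iota\|_\infty$ is its supremum there. For $\iota\in I_k$, the matrix $V_\iota\in\RR^{J\times d}$ has at most $J+k$ nonzero columns, and its rows have $\ell^p$ norm at most $1$.
\end{lemma}

\begin{proof}
Put $b_j=2\beta_j/\eps$ and $\varrho=\min\{1,\eps/(2|\beta|_1)\}$. Choose $J\ge2$ with $B=\sum_{j\ge J}b_j^p\le1/(4e^2)$. We may assume that the permutation is the identity. We may also assume $d\ge J$, by adding dummy variables and later setting them to zero.

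Write $z=(x,z')$, where $x$ holds the first $J-1$ variables. The set $\cO$ contains all $z$ with $x\in U^{J-1}_\varrho$ and $\sum_{j\ge J}b_j|z_j|\le1$. This includes the polydisc of radius $2$ in $z'$. So $g=\sum_\nu g_\nu(x)y^\nu$ on $Y$, where the multi-indices $\nu$ are supported in $\{J,\dots,d\}$. The term $\nu=0$ is the only one we put into $I_0$.

Let $|\nu|_1=k\ge1$. Cauchy's estimate with radii $\nu_j/(kb_j)$ gives $|g_\nu|\le k^k\nu^{-\nu}b^\nu$ on $U^{J-1}_\varrho$. List the indices of $\nu$ with multiplicity as $j_1,\dots,j_k$, and put $\xi_j=\nu_j^{-1}(\nu_j/k)^{1/p}$ for $\nu_j>0$. For $s\in\{\pm1\}^k$ define $v_s$ by $v_s\cdot y=\sum_ls_l\xi_{j_l}y_{j_l}$. Then $|v_s|_p^p\le\sum_j(\nu_j\xi_j)^p=1$, and polarization gives
\[
y^\nu=\frac{1}{2^kk!\,\xi^\nu}\sum_{s}s_1\cdots s_k\,(v_s\cdot y)^k .
\]
Set $V_{\nu,s}y=(x,v_s\cdot y)$ and $G_{\nu,s}(x,t)=s_1\cdots s_k\,g_\nu(x)t^k/(2^kk!\,\xi^\nu)$. Using $|t|\le2$, $k^k\le e^kk!$ and $\nu^\nu\ge\nu!$, we get
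\[
\|G_{\nu,s}\|_\infty\le\frac{k^k}{k!}\Bigl(\frac{k^k}{\nu^\nu}\Bigr)^{1/p}b^\nu\le e^k\Bigl(\frac{e^kk!}{\nu!}\Bigr)^{1/p}b^\nu .
\]
By the multinomial theorem, the sum of the $p$-th powers over $s$ and $|\nu|_1=k$ is at most $(2e^2B)^k\le2^{-k}$.
\end{proof}

\subsection{Quantified Walsh sparsity of deep neural networks}

Fix $0<q<1$. Write $y_j=\sum_{i\ge1}2^{-i}\omega_{j,i}$ with independent uniform signs $\omega_{j,i}$, so that $y$ has law $\mu$. We regard functions of $y$ as functions of $\omega$. For a finite set $u\subset\{1,\dots,d\}\times\NN$ put
\[
\chi_u=\prod_{(j,i)\in u}\omega_{j,i},\qquad\langle u\rangle=\sum_{(j,i)\in u}i .
\]
The Walsh functions $\chi_u$ are orthonormal. The number $\langle u\rangle$ is the untruncated form of Dick's weight from higher-order QMC \cite{Dick}.

\begin{definition}
The space $\cA_q$ consists of all $f=\sum_u\hat f(u)\chi_u$ with
\[
\|f\|_\cA^q=\sum_u\bigl(2^{\langle u\rangle/2}|\hat f(u)|\bigr)^q<\infty .
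\]
We write $[f]=\|f-\hat f(\emptyset)\|_\cA$.
\end{definition}

The functional $\|\cdot\|_\cA^q$ is countably subadditive. It is submultiplicative, because $\chi_u\chi_v=\chi_{u\triangle v}$ and $\langle u\triangle v\rangle\le\langle u\rangle+\langle v\rangle$. Moreover $\sup|f|\le\|f\|_\cA$, and $\|y_j\|_\cA=B_0:=(2^{q/2}-1)^{-1/q}$.

The next lemma is a dimension-free Walsh version of Marcinkiewicz's extension of the Wiener--L\'evy theorem \cite{Marc}. It is the step that needs $q<1$.

\begin{lemma}\label{lem:calculus}
Let $f_1,\dots,f_J\in\cA_q$ be real, with $|f_l|\le1$ and $\|f_l\|_\cA\le B$. Let $G$ be bounded and holomorphic on $U^J_\varrho$. Then
\[
\|G(f_1,\dots,f_J)\|_\cA\le C(q,J,\varrho,B)\,\|G\|_\infty .
\]
\end{lemma}

\begin{proof}
For real $t$ we have $e^{\ii t\chi_u}=\cos t+\ii\chi_u\sin t$. So for a real finite Walsh sum $f$,
\begin{equation}\label{eq:exp}
\|e^{\ii f}\|_\cA^q\le\prod_u\Bigl(1+\bigl(2^{\langle u\rangle/2}|\hat f(u)|\bigr)^q\Bigr)\le\exp\bigl(\|f\|_\cA^q\bigr).
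\end{equation}
Uniform convergence of the Walsh series and Fatou's lemma extend this bound to all real $f\in\cA_q$. Now apply Lemma \ref{lem:fourier}(a) with $q<\kappa<1$. It gives
\[
\|G(f_1,\dots,f_J)\|_\cA^q\le C\|G\|_\infty^q\sum_{k\in\ZZ^J}\exp\bigl(-cq|k|_\infty^\kappa+J(2B|k|_\infty)^q\bigr),
\]
and the series converges.
\end{proof}

\begin{proposition}\label{prop:walsh}
Let $0<q<1$.
\begin{itemize}
\item[(a)] Every network with holomorphic activation $\sigma$ and $K_q(\theta)\le K$ lies in $\cA_q$ and satisfies $[\phi_\theta]\le C(q,L,K,\sigma)\,M_q(\theta)$.
\item[(b)] If $\beta\in\ell^q$, then $\|g\|_\cA\le C(q,\beta,\eps)$ for all $g\in\cH_d$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that all components of $x^{(\ell-1)}$ satisfy $[\,\cdot\,]\le B_{\ell-1}$. This is true for $\ell=1$. Let $h$ be a component of $W^{(\ell)}x^{(\ell-1)}+b^{(\ell)}$, with $\ell<L$. By subadditivity, $[h]\le T:=(K+1)B_{\ell-1}$. Put $h_0=\hat h(\emptyset)\in\RR$ and
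\[
f=(h-h_0)/T,\qquad G(z)=\sigma(h_0+Tz)-\sigma(h_0).
\]
Then $\|f\|_\cA\le1$. With $\varrho=\min\{1,R/T\}$, the function $G$ is holomorphic on $U^1_\varrho$ and bounded there by $2T\sup|\sigma'|$, whatever the value of $h_0$. Lemma \ref{lem:calculus} gives $[\sigma(h)]\le\|G(f)\|_\cA\le B_\ell$, where $B_\ell$ depends only on $q,T,\sigma$. Finally, $[\phi_\theta]\le B_{L-1}M_q(\theta)$.

(b) Use Lemma \ref{lem:decomp} with $p=q$. Each row $v$ of $V_\iota$ satisfies $|v\cdot y|\le1$ and $\|v\cdot y\|_\cA\le B_0$. Lemma \ref{lem:calculus} gives $\|g\|_\cA^q\le C\sum_\iota\|G_\iota\|_\infty^q\le2C$.
\end{proof}

\subsection{Estimate on the generalization error}

We use the restricted isometry property of bounded orthonormal systems \cite[Theorem 12.32]{FR} in the following form. Let $\Lambda$ be a finite orthonormal family of functions bounded by $1$, sampled at $N$ independent points. Suppose that $N\ge C_*s\log^2(4s)\log(9N)\log(8|\Lambda|)$, with an absolute constant $C_*$. Then, with probability at least $1-1/N$, every linear combination $h$ of at most $s$ members of $\Lambda$ satisfies
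\begin{equation}\label{eq:rip}
\tfrac12\|h\|_2\le\|h\|_\cS\le2\|h\|_2 .
\end{equation}

\begin{thm}\label{thm:main}
Let $0<q<1$ and let $\cS$ be random. With probability at least $1-1/N$ the following holds. For every real target $g\in\cA_q$ and every network with holomorphic activation $\sigma$, depth $L$ and $K_q(\theta)\le K$,
\[
\EG(\theta)\le2\,\ET(\theta)+C\bigl([g]+M_q(\theta)\bigr)\Bigl(\frac{\log^4N\,\log(2d)}{N}\Bigr)^{1/q-1/2},
\]
where $C=C(q,L,K,\sigma)$. The quantity $[g]$ is bounded independently of $d$ if $g\in\cH_d$ with $\beta\in\ell^q$, or if $g$ is such a network with bounded $M_q$.
\end{thm}

\begin{proof}
Put $r=r_q$, $m=\lceil2r\log_2N\rceil$ and $\Lambda=\{\chi_u:\langle u\rangle\le m\}$. With $x=1/(d+1)$ we have
\[
|\Lambda|\le x^{-m}\prod_{i\ge1}(1+x^i)^d\le e(d+1)^m .
\]
Let $s=\lfloor cN/(\log^4N\log(2d))\rfloor\le N$, with $c=c(q)$ small. If $s\ge1$, then \eqref{eq:rip} holds for $2s$ terms with probability at least $1-1/N$. We work on this event.

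Let $f\in\cA_q$. Split it as $f=f_*+f_0+f_1+\cdots$ in the following way. The part $f_*$ contains the terms outside $\Lambda$, so that $\sup|f_*|\le2^{-m/2}[f]\le s^{-r}[f]$. The part $f_0$ contains the constant term and the $s$ largest other terms in $\Lambda$. The part $f_1$ contains the next $s$ terms, and so on.

Let $A_k$ be the $\ell^q$ norm of the non-constant coefficients of $f_k$. For $k\ge1$, each coefficient of $f_k$ has modulus at most $s^{-1/q}A_{k-1}$. Therefore
\[
\sum_{k\ge1}\|f_k\|_2\le s^{-r}\sum_{k\ge0}A_k\le s^{-r}\Bigl(\sum_{k\ge0}A_k^q\Bigr)^{1/q}\le s^{-r}[f].
\]
It follows that $\|f-f_0\|_2\le2s^{-r}[f]$ and, by \eqref{eq:rip}, that $\|f-f_0\|_\cS\le3s^{-r}[f]$. Applying \eqref{eq:rip} to $f_0$ gives
\[
\|f\|_2\le2\|f\|_\cS+8s^{-r}[f].
\]
If $s=0$, we use instead $\|f\|_2\le\|f\|_\cS+2[f]$, which follows from $\sup|f-\hat f(\emptyset)|\le[f]$.

Take $f=g-\phi_\theta$. Since $[f]^q\le[g]^q+[\phi_\theta]^q$, Proposition \ref{prop:walsh} completes the proof.
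\end{proof}

\begin{remark}[Sharpness]
Let $\cS$ be any training set and $d>N$. By \cite[Theorem 1.1]{FPRU}, every subspace of $\RR^d$ of codimension at most $N$ contains a vector $w$ with
\[
|w|_q=1,\qquad |w|_2\ge c\min\{1,\log(ed/N)/N\}^{r_q}.
\]
Choose $w$ orthogonal to all training points, and apply $\tanh$ to $w\cdot y$ a total of $L-1$ times. This network has $K_q=M_q=1$. For $g=0$ it has $\ET=0$ and $\EG\ge2^{1-L}|w|_2/\sqrt3$. So no choice of points improves the order in $N$ or removes the dependence on $\log d$.
\end{remark}

\begin{remark}[ReLU]
Let $k=\lceil\log_2N\rceil+1\le d$. Some open orthant $\{s_jy_j>0,\ j\le k\}$, $s\in\{\pm1\}^k$, contains no training point. In the spirit of \cite{GV}, consider the ReLU network
\[
\Bigl(k^{-1-1/q}-k^{-1/q}\sum_{j\le k}(1/k-s_jy_j)_+\Bigr)_+ .
\]
It has $K_q=M_q=1$ and vanishes on $\cS$. It equals $k^{-1-1/q}$ on a set of measure $2^{-k}(1-1/k)^k\ge1/(16N)$. Thus for ReLU networks of depth three, no bound of this kind has order above $1/2$, for any $q$ and any points.
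\end{remark}

\begin{remark}[Discretization]
Suppose that the data come from a PDE solver with error at most $\eta$ at each training point. The computed training error then differs from $\ET$ by at most $\eta$, and the bound gains a term $2\eta$. The discretized map need not be holomorphic.
\end{remark}

\subsection{Consequences for trained networks}

From now on $\sigma=\tanh$. To control near-minimizers we need one good competitor. Like Barron \cite{Barron}, we pass through plane waves and finish with Maurey's sampling argument.

\begin{proposition}\label{prop:approx}
Let $\beta\in\ell^p$ with $0<p\le1$, and let $L\ge2$ and $\delta>0$. There are $K_0$ and $C$, depending only on $\beta,\eps,p,L,\delta$, with the following property. For all $g\in\cH_d$, all $\cS$ and all $n\ge2$, some network of depth $L$ with hidden widths $(2n,1,\dots,1)$ has at most $Cn\log n$ nonzero weights and satisfies
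\[
\EG+\ET\le Cn^{-r_p+\delta},\qquad K_p\le K_0,\qquad M_p\le Cn^\delta .
\]
\end{proposition}

\begin{proof}
Put $m=\lceil r_p\log n\rceil$ and $\eta=\min\{1,\delta/(3r_p)\}$. In Steps 1--3 we take $L=2$.

\emph{Step 1: reduction to waves.} Drop the terms with $k>2m$ in Lemma \ref{lem:decomp}, and apply Lemma \ref{lem:fourier}(b) to the others. The total error is at most $Ce^{-m}$. Each $G_\iota(V_\iota y)$ is replaced by at most $Cm^J$ waves $e^{\ii w\cdot y}$, with coefficients bounded by $\|G_\iota\|_\infty$. Every $w$ has at most $Cm$ nonzero entries and $|w|_p\le C_1m$, where $C_1\ge1$.

Set $K_0=C_1/\eta$. For $w\ne0$ write $w\cdot y=\xi x$, with $x=K_0\,w\cdot y/|w|_p$. Then $|x|\le K_0$ and $0<\xi\le\eta m$.

\emph{Step 2: one wave.} The Fourier transform of $\sech^2$ is $F(\xi)=\pi\xi/\sinh(\pi\xi/2)$, and $e^{-2|\xi|}\le F(\xi)\le Ce^{-|\xi|}$. Poisson summation gives
\[
\frac1m\sum_{l\in\ZZ}e^{\ii\xi l/m}\sech^2(x-l/m)=\sum_{l\in\ZZ}F(\xi+2\pi lm)\,e^{\ii(\xi+2\pi lm)x}.
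\]
Keep only $|l|\le(K_0+3m)m$ on the left and $l=0$ on the right. For $|x|\le K_0$ this causes an error of at most $Ce^{-5m}$. Multiply by $\ii\xi/F(\xi)$ and integrate from $0$ to $x$. We obtain
\[
e^{\ii\xi x}=\mathrm{const}+\sum_{|l|\le(K_0+3m)m}a_l\tanh(x-l/m)+O(me^{-3m}),\qquad|a_l|\le e^{2\eta m}.
\]
Insert this into Step 1 and take real parts. Since $\sum_\iota\|G_\iota\|_\infty^p\le2$, the resulting network has uniform error at most $Ce^{-m}\le Cn^{-r_p}$. It has $K_p\le K_0$ and $M:=M_p\le Cm^{(J+2)/p}e^{2\eta m}\le Cn^\delta$. Each hidden neuron has at most $C\log n$ nonzero incoming weights.

\emph{Step 3: reducing the width.} Keep the $n$ neurons with the largest output weights. The other output weights have $\ell^1$ norm $T\le Mn^{1-1/p}$. Draw $n$ of those neurons independently, with probabilities proportional to the moduli of their output weights. Give each drawn neuron the output weight $T/n$, with its original sign. This estimate is unbiased, and its variance at each point is at most $T^2/n$. So some outcome has error at most $Mn^{-r_p}$ in $L^2((\mu+\mu_\cS)/2)$. Its output weights have $\ell^p$ norm at most $2^{1/p}M$.

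\emph{Step 4: depth $L\ge3$.} Let $\tau$ be the $(L-2)$-fold iterate of $\tanh$. On some disc $|z|\le c_L$ it has a holomorphic inverse with $|\tau^{-1}(z)|\le2|z|$. Put $A=C_2n^\delta$ with $C_2\ge1/c_L$. Then $\tilde g=\frac A2\tau^{-1}(g/A)$ belongs to $\cH_d$. Let $\tilde\phi$ be its approximation from Steps 1--3. The network $\phi=A\,\tau(2\tilde\phi/A)$ has depth $L$ and satisfies $|g-\phi|\le2|\tilde g-\tilde\phi|$. Its output weight is $A$. For $C_2$ large, its second layer has $\ell^p$ norm at most $1$.
\end{proof}

\begin{corollary}\label{cor:train}
Let $0<q<1$ and $\lambda=N^{-2r_q}$. On the event of Theorem \ref{thm:main} the following hold.
\begin{itemize}
\item[(a)] If $g=\phi_{\bar\theta}$ belongs to the trained architecture and $\cR_q(\bar\theta)\le S$, then every near-minimizer of (WD) satisfies
\[
\EG\le C(q,L,S)\bigl(N^{-1}\log^4N\log(2d)\bigr)^{r_q}.
\]
\item[(b)] Let $\beta\in\ell^q$, $\delta>0$ and $d_1\ge2N$. Fix $K$ large enough in terms of $\beta,\eps,q,L,\delta$. Then for all $g\in\cH_d$, every near-minimizer of (PN) satisfies $\EG\le CN^{-r_q+\delta}\log^{r_q}(2d)$.
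\end{itemize}
\end{corollary}

\begin{proof}
In (a), comparison with $\bar\theta$ gives $\cR_q(\theta^*)\le2S$ and $\ET(\theta^*)^2\le2\lambda S$. In (b), use Proposition \ref{prop:approx} with $p=q$, $n=N$ and $q\delta/4$ in place of $\delta$. The infimum in (PN) is then at most $C\lambda N^{q\delta/2}$. Hence $M_q(\theta^*)\le CN^{\delta/2}$ and $\ET(\theta^*)\le CN^{-r_q+\delta}$. Apply Theorem \ref{thm:main} in both cases.
\end{proof}

\begin{remark}\label{rem:minimax}
For $\beta_j=j^{-a}$ with $a>1$, part (b) gives every order below $r_*:=a-1/2$. No method has a higher order; compare \cite{ADM}. Indeed, let $d\ge2N$. The functions $\sum_{j\le2N}w_jy_j$ with $|w_j|\le\beta_j/(|\beta|_1+\eps)$ lie in $\cH_d$. Those vanishing on $\cS$ form a polytope. At a vertex at least $N$ of the bounds are attained, so its $L^2$ norm is at least $cN^{-r_*}$.
\end{remark}

\section{The order of weight decay}\label{sec:order}

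We now study (WD) on the whole class $\cH_d$. In high dimension, a single neuron can memorize small data by using many inputs with tiny weights. This can cost less than representing the target.

\subsection{The cost of memorization}

\begin{definition}
A training set is \emph{$D$-generic} if there are $D$ coordinates with the following property. Any $N$ values in $[-1,1]$ are attained at the training points by an affine function $w\cdot y+b$, where $w$ is supported on these coordinates and $|w|_2\le1$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let $D=\lceil144N\log N\rceil\le d$. Each of the following training sets is $D$-generic with probability at least $1-1/N$:
\begin{itemize}
\item[(a)] a random training set;
\item[(b)] an IPL in which the generators of $D$ coordinates are independent and uniform on $\FF$, the other generators being arbitrary.
\end{itemize}
\end{lemma}

\begin{proof}
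For each of the $D$ coordinates, let $X_j\in[-1,1]^N$ list its values at the training points. In case (b), add $2^{-\alpha m}$ to every entry. We claim that $\mathbb E\,X_jX_j^\top\succeq\frac19I$. In case (a) this matrix equals $\frac13I$.

In case (b), let $\Pi$ be the permutation matrix of $n\mapsto xn$ on $\FF$, and put $T=\sum_{i<m}2^{-\alpha i}\Pi^i$. Then $|Tv|_2\ge\frac23|v|_2$, because $\alpha\ge2$. By \eqref{eq:ipl},
\[
v\cdot X_j=-\sum_{\tau=1}^\alpha2^{-\tau}Z_\tau,\qquad Z_\tau=\sum_{n\in\FF}(Tv)_n(-1)^{\psi(nz_{j,\tau})}.
\]
The $Z_\tau$ are independent and identically distributed, so $\mathbb E Z_\tau Z_{\tau'}\ge0$. Orthogonality of characters gives $\mathbb EZ_1^2=|Tv|_2^2$. Hence $\mathbb E(v\cdot X_j)^2\ge\frac14|Tv|_2^2\ge\frac19|v|_2^2$, as claimed.

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. It concerns a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $B$. If the mean of the sum is $\succeq AI$, then the sum is $\succeq\frac A2I$, except with probability at most $Ne^{-A/(8B)}$. Take $B=N$ and $A=D/9$. With probability at least $1-1/N$, the matrix $X$ with columns $X_j$ satisfies $XX^\top\succeq\frac D{18}I$.

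For $v\in[-1,1]^N$, the vector $w=X^\top(XX^\top)^{-1}v$ then solves $Xw=v$ with $|w|_2^2\le18N/D\le1$. The shift $2^{-\alpha m}$ is absorbed into $b$.
\end{proof}

In case (b), any number $d'$ of leading coordinates may be constructed component by component, as in \cite{LMRS}. By Cauchy's estimate, the remaining variables change a bounded holomorphic integrand on $\cO$ by at most $C\sum_{j>d'}\beta_j$. For $d'$ large, these lattices therefore retain the higher-order quadrature bounds used there.

\begin{lemma}\label{lem:memo}
Let $0<q\le2$, let $\cS$ be $D$-generic, and suppose that $|g|\le\zeta\le1$ on $\cS$, with $\zeta>0$. For all widths and all $\lambda>0$, every near-minimizer of (WD) satisfies
\[
\cR_q(\theta^*)\le8L\,(D^{r_q}\zeta)^{q/L}.
\]
\end{lemma}

\begin{proof}
Put $t=2(D^{r_q}\zeta)^{1/L}$ and $h(x)=t\tanh x$. On $[-t/2,t/2]$ we have $|h^{-1}(x)|\le2|x|/t$. Since $\zeta\le\min\{1,(t/2)^L\}$, we can apply $h^{-1}$ to the data $L-1$ times, each time within this interval. The resulting values have modulus at most $\zeta(2/t)^{L-1}\le tD^{-r_q}$.

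By genericity, some $w\cdot y+b$ interpolates these values with $|w|_q\le D^{r_q}|w|_2\le t$. Applying $h$ to it $L-1$ times gives a network of width one with $\ET=0$ and $\cR_q\le Lt^q$. Hence $\cR_q(\theta^*)\le2Lt^q$.
\end{proof}

\subsection{Saturation at every depth}

\begin{thm}\label{thm:sat}
Let $0<q\le2$ and $L\ge2$. There is $c=c(q,L,\beta_1,\eps)>0$ with the following property. For each $D\le d$ there is a target $g\in\cH_d$, depending on $y_1$ only, such that
\[
2\,\EG(\theta^*)\ge\EQ(\theta^*)\ge c\,D^{-(1/q-1/2)}
\]
for every $D$-generic training set, all widths, all $\lambda>0$ and every near-minimizer $\theta^*$ of (WD). For the training sets of Lemma \ref{lem:generic}, this applies with $D=\lceil144N\log N\rceil$ and probability at least $1-1/N$.
\end{thm}

\begin{proof}
Let $\zeta=c_0D^{-r_q}$ with $c_0\le1/8$ small. Put $c_1=\beta_1/(8\pi\eps)$ and
\[
l=\lfloor2c_1\log(1/\zeta)\rfloor,\qquad g(y)=\zeta\cos(4\pi ly_1).
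\]
On $\cO$ we have $|\Im z_1|<\eps/\beta_1$, so $g\in\cH_d$. For $c_0$ small, $l\ge c_1\log(1/\zeta)$. Set $B=\max\{2,e^{2/c_1}\}$, so that $B^{-l}\le\zeta^2\le\zeta/8$. By Lemma \ref{lem:memo}, a further reduction of $c_0$ ensures $\cR_q(\theta^*)^{1/q}\le1/(2B)$. Since $q\le2$, every weight matrix then has Frobenius norm at most $1/(2B)$.

Suppose that $\EQ(\theta^*)<\zeta/4$. By Fubini's theorem we can fix $y_2,\dots,y_d$ so that $\varphi(z)=\phi_{\theta^*}(z,y_2,\dots,y_d)$ is within $\zeta/4$ of $g$ on at least three quarters of $[-1,1]$.

Let $z$ be complex with $|z|\le B$. The vector of pre-activations in the first layer is within Euclidean distance $1/2$ of its real value at $z=0$. The same holds in all later layers, because $|\tanh'|\le2$ on the strip $|\Im z|\le1/2$. So $\varphi$ is holomorphic on this disc, with $|\varphi-\varphi(0)|\le1/2$. Its Taylor polynomial $Q$ of degree at most $l-1$ is therefore within $B^{-l}\le\zeta/8$ of $\varphi$ on $[-1,1]$.

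It follows that $|g-Q|<\zeta/2$ on at least three quarters of $[-1,1]$. This interval consists of $4l$ periods of $g$. If $Q$ does not change sign in a period, then $|g-Q|\ge\zeta/2$ on at least a third of it. So there are at most $3l$ such periods, and $Q$ changes sign at least $l$ times. This contradicts its degree.
\end{proof}

For $q=2$ neither the target nor the lower bound depends on $N$. This case is in line with Ng's lower bound for rotationally invariant classifiers \cite{Ng}.

\subsection{An upper bound for weight decay}

For general $g\in\cH_d$ our bound on $\cR_q(\theta^*)$ grows like a power of $N$. We therefore need an estimate that is polynomial in the size of the weights. It controls the distribution of the error, and its proof adapts the sampling argument behind margin bounds \cite{Bartlett,SFBL}.

\begin{lemma}\label{lem:weak}
Let $0<q\le1$, $P\ge1$ and $t>0$. Let $\cS$ be random and put $\Gamma=\log^3(2Nd)$. With probability at least $1-N^{-2}$, every network $\phi$ of depth $L$ with $\cR_q\le P^q$ and $\|\phi\|_\cS\le P$ satisfies
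\[
\mu(|\phi|>3t)\le\frac{2\|\phi\|_\cS^2}{t^2}+C(q,L)\,\frac\Gamma N\Bigl(\frac{P^L}{t}\Bigr)^{1/r_q}.
\]
\end{lemma}

\begin{proof}
All rows of the weight matrices have $\ell^1$ norm at most $P$. Hence $|b^{(L)}|\le2P$ and $|\phi|\le3P$, and we may assume $t\le P$. Put
\[
m=\lceil\log(8N)\rceil,\qquad s=\bigl\lceil(C_1mP^L/t)^{1/r_q}\bigr\rceil,\qquad\tau=Ps^{-1/q},
\]
with $C_1=C_1(L)$ large. Since $1/r_q\le2$, the claim is trivial unless $s\le N$.

\emph{Rounding.} Clip the hidden biases to $[-P-s/q,P+s/q]$. For given inputs, this changes the output of a neuron by at most $2e^{-2s/q}\le2\tau$. Round all biases to $\tau\ZZ$. Then round each weight $w$ to a neighbouring point of $\tau\ZZ$, at random, independently and without bias. Call the result $\tilde\phi$.

The rounded weight is nonzero with probability at most $(|w|/\tau)^q$, and its variance is at most $\tau^2(|w|/\tau)^q$. So the expected number of nonzero weights is at most $s$, and the variances sum to at most $s\tau^2$.

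Fix $y$ and condition on the earlier layers. The rounding errors of one row contribute to its pre-activation a sum of independent centred terms bounded by $\tau$. By Bernstein's inequality, this sum has $L^m$ norm at most $Cm\tau\sqrt s$. Errors from the previous layer are amplified by at most $P$. By induction, the $L^m$ norm of $\tilde\phi(y)-\phi(y)$ is at most
\[
CLmP^{L-1}\tau\sqrt s=CLmP^Ls^{-r_q}\le t/e .
\]
Thus $|\tilde\phi(y)-\phi(y)|>t$ has probability at most $1/(8N)$. By Markov's inequality, some outcome has at most $4s$ nonzero weights and satisfies $|\tilde\phi-\phi|\le t$ both on $\cS$ and outside a set of measure $1/N$.

\emph{Union bound.} Delete the neurons without nonzero outgoing weights. At most $4s$ remain in each layer, and every parameter takes one of at most $Cs^{1+1/q}$ values. So $\tilde\phi$ lies in a set $\mathcal F$, independent of $\cS$, with $\log|\mathcal F|\le Cs\log(2Nd)$.

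For a fixed set $E$, Chernoff's bound gives $\mu(E)\le2\mu_\cS(E)+8x/N$ with probability at least $1-e^{-x}$. Apply this to all the sets $\{|f|>2t\}$, $f\in\mathcal F$, with $x=\log(N^2|\mathcal F|)$. We obtain
\[
\mu(|\phi|>3t)\le\mu(|\tilde\phi|>2t)+\frac1N\le2\mu_\cS(|\phi|>t)+\frac{Cs\log(2Nd)}N .
\]
Chebyshev's inequality and the choice of $s$ give the claim.
\end{proof}

For the rest of this section let $\beta_j=j^{-a}$ with $a>1$. Recall that $r_*=a-1/2$, and define
\[
\gamma_L=\frac{r_*\,r_q}{r_*+L/q}.
\]

\begin{proposition}\label{prop:upper}
Let $0<q\le1$, $L\ge2$, $\delta>0$, $d_1\ge2N$ and $\lambda=N^{-\gamma_L(2+1/r_*)}$. Let $\cS$ be random. With probability at least $1-1/N$, for all $g\in\cH_d$, every near-minimizer of (WD) satisfies
\[
\EQ(\theta^*)\le CN^{-\gamma_L+\delta}\log^{3r_q}(2d).
\]
For $q=1$ the same bound holds for $\EG(\theta^*)$.
\end{proposition}

\begin{proof}
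Put $n=\lceil N^{\gamma_L/r_*}\rceil\le N$. Then $\lambda\asymp n^{-2r_*-1}$ and $N^{r_q}\asymp n^{r_*+L/q}$. Let $0<\eta<a-1$ be small, and define $p$ by $r_p=r_*-\eta$. Then $p<1$ and $\beta\in\ell^p$. Proposition \ref{prop:approx}, with $\eta$ in place of $\delta$, gives $\bar\theta$ with
\[
\EG(\bar\theta)+\ET(\bar\theta)\le Cn^{-r_*+2\eta},\qquad\cR_q(\bar\theta)\le Cn^{1+2\eta}.
\]
Comparing objectives yields $\ET(\theta^*)\le Cn^{-r_*+2\eta}$ and $\cR_q(\theta^*)\le Cn^{1+4\eta}$. Thus $\phi=\phi_{\theta^*}-\phi_{\bar\theta}$ is a network of depth $L$ with
\[
\cR_q\le P^q:=Cn^{1+4\eta},\qquad\|\phi\|_\cS\le Cn^{-r_*+2\eta}\le P .
\]
The constants do not depend on $g$ or $\cS$.

Set $t_0=C_2P^L(\Gamma/N)^{r_q}\asymp C_2\,n^{-r_*+4\eta L/q}\,\Gamma^{r_q}$. For $C_2$ large, Lemma \ref{lem:weak} gives $\mu(|\phi|>3t_0)\le1/8$, and Chebyshev's inequality gives $\mu(|g-\phi_{\bar\theta}|>t_0)\le1/8$. So $\EQ(\theta^*)\le4t_0$, which is the claim for $\eta$ small.

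If $q=1$, then $1/r_q=2$. Apply Lemma \ref{lem:weak} to all $t=2^it_0\le P$ with $i\ge0$. There are at most $1+\frac12\log_2N\le N$ such values, and for each of them $\mu(|\phi|>3t)\le t_0^2/t^2$. Since $|\phi|\le3P$, summation gives $\|\phi\|_2^2\le Ct_0^2\log N$. Finally, $\EG(\theta^*)\le\|\phi\|_2+\EG(\bar\theta)$.
\end{proof}

\subsection{The exact order for shallow networks}

The matching lower bound uses polynomials of high degree. A shallow network can represent a typical one only with many neurons whose weights are not small.

\begin{proposition}\label{prop:lower}
Let $L=2$, $0<q\le1$ and $\delta>0$, and let $D$ be large in terms of $q,a,\eps,\delta$. For every $D$-generic training set there is $g\in\cH_d$ such that $\EQ(\theta^*)\ge D^{-\gamma_2-\delta}$ for all widths, all $\lambda>0$ and every near-minimizer of (WD).
\end{proposition}

\begin{proof}
Fix $0<\eta\le1/8$ and an integer $k$ with $\eta k>1/q+r_*$. Constants may depend on both. Let $n=B^k$, where $B$ is the least positive integer with
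\[
n^{r_*+2(1-4\eta)/q}\ge D^{r_q}.
\]
Then $D^c\le n\le CD$, so $kB\le d$ for large $D$. Genericity implies $N\le D+1$, and hence $\log N\le C\log n$.

\emph{Step 1: the targets.} Split the first $kB$ variables into $k$ blocks of size $B$. Let $y^u$ run through the $n$ products that take one variable from each block. For $s\in\{\pm1\}^n$ put
\[
g_s(y)=c_0n^{-a}\sum_us_uy^u .
\]
On $\cO$ we have $|g_s(z)|\le c_0\bigl(B^{-a}\sum_{j\le kB}|z_j|\bigr)^k\le c_0\bigl(k^a(|\beta|_1+\eps)\bigr)^k$. So $g_s\in\cH_d$ for $c_0$ small.

By Hoeffding's inequality, at least half of all $s$ satisfy $|g_s|\le c_0n^{-r_*}\sqrt{2\log(4N)}$ on $\cS$. For these targets and large $D$, Lemma \ref{lem:memo} shows that every near-minimizer obeys
\begin{equation}\label{eq:cheap}
\cR_q(\theta^*)\le n^{1-3\eta}.
\end{equation}
A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. We can therefore select a set $\Sigma$ of at least $\frac12e^{n/8}$ such sign vectors with mutual distances at least $n/4$. For $s\ne s'$ in $\Sigma$ we have $\|g_s-g_{s'}\|_2\ge c_03^{-k/2}n^{-r_*}$.

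The Carbery--Wright inequality \cite{CW} states that $\mu(|f|\le t\|f\|_2)\le Ckt^{1/k}$ for nonzero polynomials $f$ of degree at most $k$, with an absolute constant $C$. So for $\zeta=c_1n^{-r_*}$ with $c_1$ small,
\begin{equation}\label{eq:sep}
\mu\bigl(|g_s-g_{s'}|>4\zeta\bigr)>\tfrac12\qquad(s\ne s'\text{ in }\Sigma).
\end{equation}

Suppose that each $g_s$, $s\in\Sigma$, has a near-minimizer with $\EQ<\zeta$, for some width and some $\lambda$. By Fubini's theorem we can fix the other variables and absorb them into the biases. This gives networks $\phi_s$ in $kB$ variables that satisfy \eqref{eq:cheap} and $\mu(|g_s-\phi_s|>\zeta)\le1/4$. By \eqref{eq:sep}, their mutual distances in the supremum norm exceed $2\zeta$.

\emph{Step 2: there are too few cheap networks.} Every row of weights of $\phi_s$ has $\ell^1$ norm at most $n^{1/q}$. The output bias has modulus at most $2+n^{1/q}$, since $\phi_s$ is close to $g_s$ somewhere.

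Call a hidden neuron \emph{large} if its incoming weights have $\ell^1$ norm above $n^{-\eta}$. By \eqref{eq:cheap}, at most $n^{1-2\eta}$ neurons are large, and each has $kB+2$ parameters. Clipping their biases to $[-2n^{1/q},2n^{1/q}]$ changes $\phi_s$ by less than $\zeta/4$. Replace the other neurons by their Taylor polynomials of degree $k-1$ at $y=0$. The error is at most $Cn^{1/q-\eta k}<\zeta/4$. Together with the output bias, these polynomials add up to one polynomial with at most $CB^{k-1}$ coefficients, each bounded by $Cn^{1/q}$.

Since $\eta\ge1/k$, every $\phi_s$ is thus within $\zeta/2$ of a member of one fixed family with at most $Cn^{1-1/k}$ parameters. The parameters are bounded by $n^C$, and the parametrization has Lipschitz constant at most $n^C$ in the supremum norm. So the $\phi_s$ are covered by $\exp(Cn^{1-1/k}\log n)$ balls of radius $\zeta$. Each ball contains at most one of them. This contradicts $|\Sigma|\ge\frac12e^{n/8}$ for large $D$.

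Hence for some $s$, all near-minimizers satisfy
\[
\EQ\ge\zeta\ge c\,D^{-r_*r_q/(r_*+2(1-4\eta)/q)}.
\]
Taking $\eta$ small proves the claim.
\end{proof}

\begin{thm}\label{thm:exact}
Let $\sigma=\tanh$, $L=2$, $0<q\le1$ and $\beta_j=j^{-a}$ with $a>1$. Fix $A>1$ and $\delta>0$. Let $\cS$ be random, $d_1\ge2N$ and $144N\log N\le d\le N^A$. For all large $N$, with probability at least $1-2/N$,
\[
N^{-\gamma_2-\delta}\ \le\ \inf_{\lambda>0}\ \sup_{g\in\cH_d}\ \sup_{\theta^*}\ \EQ(\theta^*)\ \le\ N^{-\gamma_2+\delta},\qquad
\gamma_2=\frac{(a-\frac12)(\frac1q-\frac12)}{a-\frac12+\frac2q}.
\]
Here $\theta^*$ runs through the near-minimizers of (WD). For $q=1$ the same holds with $\EG$ in place of $\EQ$, and $\gamma_2=(2a-1)/(4a+6)<1/2$.
\end{thm}

\begin{proof}
Combine Propositions \ref{prop:upper} and \ref{prop:lower}, each with $\delta/2$, and Lemma \ref{lem:generic}(a). For the lower bound on $\EG$ use $\EQ\le2\EG$.
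\end{proof}

\section{Discussion}\label{sec:disc}

For networks with holomorphic activation, an $\ell^q$ bound on each neuron, $q<1$, gives generalization of order $1/q-1/2$. Random points suffice for this, and the anisotropy need not be known. The same exponent limits weight decay in high dimension, also on lattices with higher-order quadrature accuracy. On the point sets treated here, this answers the question of \cite{LMRS} about regularization: the penalties with $q=1$ and $q=2$ do not give a higher-order generalization error uniformly in $d$.

Exponents $q<1$ can be realized with quadratic penalties. If each weight is written as a product of $k$ factors, the least sum of their squares is $k|w|^{2/k}$; see \cite{Hoff}. This corresponds to $q=2/k$ and to the order $r_q=(k-1)/2$.

The results have the following limits.
\begin{itemize}
\item Theorem \ref{thm:main} applies to any network, however it was computed. The statements on training concern near-minimizers of non-convex problems. We do not show that gradient methods find them, and the lower bounds say nothing about other stationary points.
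\item The constant in Theorem \ref{thm:main} comes from one use of \eqref{eq:exp} per layer, and it grows very rapidly with $K$ and $L$. The theorem determines the order in $N$ and is not meant as a numerical error estimate.
\item The lower bounds of Section \ref{sec:order} need a generic training set, and hence $d\ge N-1$. They do not conflict with the experiments of \cite{LMRS}, where $d\le50$. We have not proved genericity for lattices constructed entirely component by component.
\item For $q<1$, our upper bound for (WD) on $\cH_d$ concerns $\EQ$. We do not know whether it holds for $\EG$. For $L\ge3$, in the setting of Theorem \ref{thm:exact}, we have only shown that the order lies between $\gamma_L$ and $\min\{r_q,r_*\}$.
\end{itemize}

\end{document}
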